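# Optimal Number of Measurements over All Sensing Matrices for Very Sparse Bernoulli–Gaussian Signals at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many non-adaptive linear measurements are needed to estimate a real Bernoulli–Gaussian signal in Gaussian noise, when the estimator and the energy-limited sensing matrix are both chosen optimally. Let $\epsilon$ be the fraction of non-zero entries, $k$ their expected number and $\epsilon^{\alpha}$ the noise variance. When the dimension tends to infinity and then $\epsilon\to0$, the relative mean squared error can be made to vanish with $rk$ measurements if and only if $r\ge1/(1-e^{-\alpha/2})$. This is strictly below the value $1+2/\alpha$ required by i.i.d. Gaussian matrices. It is attained by approximate message passing with a power-law allocation of energy to the columns. In the same limit we find the optimal number of measurements for every achievable polynomial target error. At fixed $\epsilon$, the best noise sensitivity grows only polynomially as the sampling rate approaches the noiseless limit, and we determine the exponent to within one. The lower bounds hold for every matrix in every dimension.

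**Index Terms.** Approximate message passing, compressed sensing, noise sensitivity, power allocation, sensing matrix design.

## I. Introduction

A designer of a compressed sensing system must decide how many measurements to take and how to spend a limited energy on them. Lu, Dai and Eldar [1] study the first decision when the noise grows with the sampling rate. They fix an i.i.d. Gaussian matrix and decode with approximate message passing (AMP) [2]. This leaves open how many measurements are needed when the matrix and the decoder can also be chosen.

Consider a Bernoulli–Gaussian signal of dimension $n$ with $k=\epsilon n$ expected non-zero entries, observed through $m$ measurements. As the noise vanishes, the threshold is $m=k$ [3], and spatially coupled matrices reach it efficiently [4], [5]. At finite signal-to-noise ratio (SNR), i.i.d. Gaussian matrices are well understood [6]–[8]. For arbitrary matrices, the standard lower bound compares a rate-distortion function with the channel capacity [7], [9].

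These results leave a gap. For small $\epsilon$ and noise variance $\epsilon^\alpha$, they place the least ratio $m/k$ that gives vanishing relative error between $\max\{1,2/\alpha\}$ and $1+2/\alpha$.

We close this gap. All our results concern real signals with Gaussian non-zero entries and non-adaptive measurements. Let $n\to\infty$ and then $\epsilon\to0$. Theorem 8 shows that the optimal ratio $m/k$ for a relative mean squared error (MSE) of $\epsilon^{\beta+o(1)}$, $0<\beta\le\alpha$, is

$$r^*(\alpha,\beta)=\frac{2+\beta}{2+\beta-2e^{-(\alpha-\beta)/2}}.\tag{1}$$

The threshold for vanishing relative error is $r^*(\alpha,0)=1/(1-e^{-\alpha/2})$. For example, with $m=1.1k$ an i.i.d. Gaussian matrix needs $\alpha\ge20$, while the best matrix needs $\alpha\approx4.8$. The theorem also covers the quadratically decreasing SNR model of [1].

The gain persists at fixed $\epsilon$. Put $\Delta=m/n-\epsilon$. As $\Delta\downarrow0$, the worst-case ratio of optimal MSE to noise variance lies between $\Delta^{1-1/\theta+o(1)}$ and $O(\Delta^{-1/\theta})$, where $\theta=\theta(\epsilon)$ solves a scalar equation (Theorem 10). For i.i.d. Gaussian matrices and $\epsilon\le1/2$, it is at least of order $e^{\epsilon/\Delta}$. We do not determine the exact exponent at fixed $\epsilon$.

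Unequal powers with successive decoding are a known device in multiuser detection [10] and sparse superposition codes [11]. The closest work in compressed sensing is that of Fletcher, Rangan and Goyal [12], who combine power shaping with sequential detection. Column scaling also appears in [13], [14]. To our knowledge, the allocation used here and the matching converse over all matrices are new. The converse integrates the I-MMSE relation [15] against a leave-one-out entropy bound, in the spirit of the area theorems of coding theory [16].

Section II gives the model and Section III the AMP designs. Section IV proves the inequalities for arbitrary matrices. Section V treats the sparse limit and Section VI fixed sparsity.

## II. System Model

### A. Linear System with an Energy Budget

Let

$$y=Ax+w,\qquad A\in\mathbb R^{m\times n},\qquad \|A\|_F^2\le n,\qquad w\sim\mathcal N(0,\sigma^2\mathbf I).$$

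The signal has entries $x_i=b_ig_i$, where $b_i\sim\mathrm{Bernoulli}(\epsilon)$ and $g_i\sim\mathcal N(0,1)$ are all independent, and $0<\epsilon<1$. The constraint on $A$ is the energy budget $\mathbb E\|Ax\|^2\le\epsilon n$. Define

$$\mathrm{Err}(\delta,\sigma^2)=\limsup_{n\to\infty}\ \inf\ \frac1n\mathbb E\|x-\hat x(y)\|^2,$$

where the infimum is over all such matrices with $m\le\delta n$ and all estimators. The zero estimator has error $\epsilon$, so we call $\mathrm{Err}/\epsilon$ the relative error.

Logarithms are natural and $h(\cdot)$ is the binary entropy function. We write

$$r=\frac\delta\epsilon,\qquad\Delta=\delta-\epsilon,\qquad\rho=\frac{\epsilon}{\delta\sigma^2},\qquad L=\log\frac1\epsilon,\qquad h=h(\epsilon).$$

Thus $\rho$ is the SNR per measurement, and $\epsilon L\le h\le\epsilon(L+1)$. The model of [1] is the case $\sigma^2=\delta\sigma_0^2$.

### B. The Scalar Channel

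Let $z=\sqrt s\,x_1+Z$ with $Z\sim\mathcal N(0,1)$. Denote the minimum MSE by $\mathrm{mmse}(s)$, and put

$$\psi(s)=s\,\mathrm{mmse}(s),\qquad\varphi(s)=H(b_1\mid z).$$

The chain rule gives

$$I(x_1;z)=h-\varphi(s)+\frac\epsilon2\log(1+s).\tag{2}$$

Since $\varphi(0)=h$ and $\varphi(\infty)=0$, the I-MMSE relation [15] yields

$$\chi(s):=\psi(s)-\frac{\epsilon s}{1+s}=-2s\varphi'(s)\ge0,\qquad\int_0^\infty\chi(s)\frac{ds}s=2h.\tag{3}$$

The following facts are proved in the Appendix.

**Lemma 1.**

(i) $\varphi(s)\ge h/(1+s)$.

(ii) As $\epsilon\to0$, both $\chi(s)$ and $\varphi(s)$ are $O(\epsilon)$, uniformly in $s\ge L^4$.

(iii) There is a unique $\theta=\theta(\epsilon)\in(0,1/2)$ such that

$$\int_0^\infty(\psi(s)-\epsilon)s^{\theta-1}\,ds=0.\tag{4}$$

As $\epsilon\to0$, $1/\theta=2L+O(\log L)$.

(iv) The function $W(s)=s^{-\theta}\int_0^s(\epsilon-\psi(u))u^{\theta-1}du$, with $W(0)=\epsilon/\theta$, satisfies

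$$sW'+\theta W=\epsilon-\psi,\qquad\frac\epsilon{1+s}\le\theta W(s)\le\epsilon,\qquad W\le C_\epsilon\varphi.\tag{5}$$

## III. Approximate Message Passing

Let $A=G\,\mathrm{diag}(\sqrt{p_i})$, where $G$ has i.i.d. $\mathcal N(0,1/m)$ entries. Then $y=Gv+w$ with $v_i=\sqrt{p_i}x_i$. Starting from $v^0=0$ and $q^0=y$, AMP iterates

$$v^{j+1}=\eta_j(G^Tq^j+v^j),\qquad q^{j+1}=y-Gv^{j+1}+\frac1\delta\big\langle\eta_j'(G^Tq^j+v^j)\big\rangle q^j.$$

Here $\langle\cdot\rangle$ averages the entries, and the $i$th component of $\eta_j$ is the posterior mean of $v_i$ in Gaussian noise of variance $\tau_j$. The estimate of $x_i$ is $\hat x_i^j=v_i^j/\sqrt{p_i}$. If $P$ denotes the power of a uniformly chosen column, the variances are

$$\tau_0=\sigma^2+\frac{\epsilon\,\mathbb EP}\delta,\qquad\tau_{j+1}=\sigma^2+\frac{\tau_j}\delta\mathbb E\psi(P/\tau_j).\tag{6}$$

We use two published results. The second is needed only for Theorem 8(b) and its corollary.

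**Lemma 2** (State evolution [5], [17]). Suppose that the powers are positive and constant on each of finitely many groups of equal size, and that $m/n\to\delta$. For fixed $j$, almost surely,
$$\frac1n\|x-\hat x^{j+1}\|^2\to\mathbb E\,\mathrm{mmse}(P/\tau_j).$$

**Lemma 3** (Spatial coupling [5], [18], [19]). Let $v$ have i.i.d. entries drawn from a finite mixture of centred Gaussians, possibly degenerate. Let $\tau^*$ be the largest minimiser of

$$\Phi(\tau)=I(v_1;v_1+\sqrt\tau Z)+\frac\delta2\Big(\log\tau+\frac{\sigma^2}\tau\Big)$$

on $[\sigma^2,\sigma^2+\mathbb Ev_1^2/\delta]$. For every $\gamma>0$ there is a spatially coupled Gaussian ensemble, with at most $(\delta+\gamma)n$ rows and unit expected column energy, for which AMP estimates $v$ with almost sure limiting MSE at most $\delta(\tau^*-\sigma^2)+\gamma$.

These limits give upper bounds on $\mathrm{Err}$ whenever $\mathbb EP<1$. Projecting the estimate of $x$ onto the ball of radius $\sqrt n$ makes the normalised loss uniformly integrable without increasing its limit. The energy constraint holds with probability tending to one, so some deterministic matrix does as well. For fixed $j$, the limit in Lemma 2 is weakly continuous in the law of $P$ on $[0,1]$. We may therefore use any such law with $\mathbb EP<1$.

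**Proposition 4** (Power-law allocation). Let $0<u_0<1$ and $0<F\le1$, and let $U$ be uniform on $[u_0,1]$. Let $P=U^{1/\theta}$ with probability $F$, and $P=0$ otherwise. If

$$\mu:=\frac{F}{r(1-u_0)}<1,$$

then

$$\mathrm{Err}(\delta,\sigma^2)\le(1-F)\epsilon+F\,\mathbb E\,\mathrm{mmse}\Big(\frac{(1-\mu)U^{1/\theta}}{\sigma^2}\Big),\tag{7}$$

and AMP meets this bound within any tolerance.

*Proof.* By (5),
$$\frac d{du}\big[\theta uW(u^{1/\theta}/\tau)\big]=\epsilon-\psi(u^{1/\theta}/\tau).$$
Integrate over $[u_0,1]$ and use $0\le\theta W\le\epsilon$. For every $\tau>0$ this gives
$$\int_{u_0}^1\psi(u^{1/\theta}/\tau)\,du\le\epsilon(1-u_0)+\epsilon u_0=\epsilon.$$
Hence (6) implies $\tau_{j+1}\le\sigma^2+\mu\tau_j$, so $\limsup_j\tau_j\le\sigma^2/(1-\mu)$. Now apply Lemma 2. ∎

## IV. Analysis for Arbitrary Matrices

Fix any $n$ and any admissible $A$, with columns $a_i$. Let $y_t=\sqrt t\,Ax+Z$ with $Z\sim\mathcal N(0,\mathbf I)$, so that the actual observation corresponds to $t=\sigma^{-2}$. Let $S=\{i:b_i=1\}$, and define

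$$H(t)=\frac1nH(b\mid y_t),\qquad J(t)=h-H(t),$$

$$d(t)=\frac tn\mathbb E\big\|Ax-\mathbb E[Ax\mid y_t]\big\|^2,\qquad\nu(t)=\frac1n\mathbb E\,\mathrm{tr}(\mathbf I+tA_S^TA_S)^{-1},$$

$$s_i(t)=t\,a_i^T\big(\mathbf I+tA_{S\setminus i}A_{S\setminus i}^T\big)^{-1}a_i.$$

Thus $J$ is the information about the support and $\nu$ is the MSE when the support is known, both per coordinate. Let $D(t)$ be the minimum MSE per coordinate. The symbol $\bar{\mathbb E}$ denotes expectation combined with averaging over $i$.

### A. Information about the Support

**Lemma 5.** For all $t>0$,

$$2tJ'=d-\epsilon+\nu,\qquad d\le\frac{\delta\epsilon t}{\delta+\epsilon t}\le\delta,\tag{8}$$

$$\nu=\epsilon\,\bar{\mathbb E}\frac1{1+s_i},\qquad H\ge\bar{\mathbb E}\varphi(s_i),\tag{9}$$

$$0\le ts_i'\le s_i,\qquad\bar{\mathbb E}s_i\le t,\qquad D\ge\nu\ge\max\Big\{\frac\epsilon{1+t},\,\epsilon-\delta\Big\}.\tag{10}$$

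Moreover, $t\nu(t)$ is non-decreasing.

*Proof.* The chain rule gives

$$I(x;y_t)=nJ(t)+\frac12\mathbb E\log\det(\mathbf I+tA_S^TA_S).\tag{11}$$

Differentiating and using the I-MMSE relation proves the identity in (8). To bound $d$, estimate each entry of $Ax$ linearly from its own observation. If $e_j$ is the squared norm of row $j$, then $nd\le\sum_j\epsilon te_j/(1+\epsilon te_j)$. Jensen's inequality gives the stated bound.

For $i\in S$, a Schur complement shows that the $i$th diagonal entry of $(\mathbf I+tA_S^TA_S)^{-1}$ is $1/(1+s_i)$. Since $s_i$ is independent of $b_i$, the formula for $\nu$ follows.

Next, $H(b\mid y_t)\ge\sum_iH(b_i\mid y_t,b_{-i})$. Given $b$, the vector $y_t$ is centred Gaussian with covariance $\mathbf I+tA_{S\setminus i}A_{S\setminus i}^T+b_i\,ta_ia_i^T$. Given $b_{-i}$, whiten by the first two terms. A sufficient statistic for $b_i$ then has law $\mathcal N(0,1+b_is_i)$, which is the scalar channel at SNR $s_i$. This proves (9).

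Finally, $s_i(t)$ is a non-negative combination of functions $t/(1+t\lambda)$ with $\lambda\ge0$, and $s_i\le t\|a_i\|^2$. This gives the first two claims in (10). The function $t\nu(t)$ is a combination of the same kind, so it is non-decreasing. Revealing $S$ gives $D\ge\nu$. The two lower bounds on $\nu$ follow from Jensen's inequality and from $\mathrm{rank}\,A_S\le m$. ∎

By (9), a matrix that reveals much of the support must also resolve many amplitudes. By (8), each resolved amplitude removes one dimension from those that can carry further information about the support. This leads to the main inequality.

**Theorem 6.** For every $n$, $\epsilon$, $\sigma^2$ and every admissible matrix,

$$\frac{I(b;y)}{H(b)}\le r\Big(1-(1+\rho)^{-\epsilon/(2h)}\Big).\tag{12}$$

*Proof.* Lemma 1(i) and (9) give $H\ge h\nu/\epsilon$, that is, $\epsilon-\nu\ge\epsilon J/h$. Put $\rho_t=\epsilon t/\delta$. By (8) and $J\ge0$,

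$$2tJ'\le\frac{\delta\rho_t}{1+\rho_t}-\frac\epsilon hJ\le\frac{\rho_t}{1+\rho_t}\Big(\delta-\frac\epsilon hJ\Big).$$

In the variable $\omega=\log(1+\rho_t)$ this reads $2\,dJ/d\omega\le\delta-\epsilon J/h$. Integrating from $J=0$ at $\omega=0$ proves (12). ∎

Applying $1-e^{-u}\le u$ to (12) recovers the capacity bound $I(b;y)\le\frac{\delta n}2\log(1+\rho)$.

### B. From the MSE to the Support

A small MSE could in principle come from locating only the large entries. The next lemma limits this possibility. Put

$$\pi_i=\mathbb P(b_i=1\mid y_t),\qquad\ell_i=-\log\pi_i,\qquad B=\bar{\mathbb E}[b_i\ell_i]=\bar{\mathbb E}[\pi_i\ell_i].$$

**Lemma 7.** For every matrix with at most $\delta n$ rows and every $\Lambda\ge2$,

$$B\le\Delta+(2+\Lambda)D+\sqrt{3\epsilon}\,\Lambda e^{-\Lambda/2}.\tag{13}$$

Also $H\le B+\epsilon$, and $H\le h(2B)$ if $B\le1/4$.

*Proof.* Absorb $\sqrt t$ into $A$ and write $y=y_t$. Let $f$ be the density of $y$, and $f_i$ its density given $b_i=1$. Both are finite Gaussian mixtures, which justifies the integrations by parts below. Let $\hat x=\mathbb E[x\mid y]$, and let $D_i$ be the MSE of its $i$th entry.

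Since $\nabla\log f=A\hat x-y$, the orthogonality principle gives

$$nd=\mathbb E\langle Ax,y-A\hat x\rangle=-\sum_i\mathbb E[x_i\,a_i^T\nabla\log f].$$

Split $\log f=\log\epsilon+\log f_i+\ell_i$. Integration by parts in $g_i$ shows that $-a_i^T\nabla\log f_i=\mathbb E[g_i\mid y,b_i=1]$. Therefore

$$-\mathbb E[x_i\,a_i^T\nabla\log f_i]=\epsilon-\mathbb E\,\mathrm{Var}(x_i\mid y,b_i)\ge\epsilon-D_i.$$

On $\{b_i=1\}$ we have $a_i^T\nabla\ell_i=\partial\ell_i/\partial g_i$. A second integration by parts gives

$$-\mathbb E[x_i\,a_i^T\nabla\ell_i]=\mathbb E[b_i(1-g_i^2)\ell_i].$$

Summing over $i$ and using $d\le\delta$, we obtain

$$B\le\Delta+D+\bar{\mathbb E}[x_i^2\ell_i].$$

By Cauchy–Schwarz, $\hat x_i^2\le\pi_i\mathbb E[x_i^2\mid y]$, and hence $\mathbb E[x_i^2(1-\pi_i)]\le D_i$. Since $\pi_i\ell_i\le1-\pi_i$, we have $\ell_i\le(1+\ell_i)(1-\pi_i)$. The event $\{\ell_i\le\Lambda\}$ therefore contributes at most $(1+\Lambda)D_i$ to $\mathbb E[x_i^2\ell_i]$. Its complement contributes at most

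$$(\mathbb Ex_i^4)^{1/2}\big(\mathbb E[\pi_i\ell_i^2\mathbf 1_{\{\ell_i>\Lambda\}}]\big)^{1/2}\le\sqrt{3\epsilon}\,\Lambda e^{-\Lambda/2}.$$

This proves (13).

For the last two claims, start from $H\le\bar{\mathbb E}h(\pi_i)$. The first follows from $h(\pi_i)\le\pi_i\ell_i+\pi_i$. The second follows from $\min\{\pi_i,1-\pi_i\}\le2\pi_i\ell_i$ and the symmetry and concavity of $h(\cdot)$. ∎

When $r$ is fixed and $\epsilon\to0$, the choice $\Lambda=L+2\log L$ gives

$$H\le(1+o(1))LD+O(\epsilon),\tag{14}$$

uniformly in $n$, $A$ and $t$.

## V. Analysis in the Sparse Limit

### A. Optimal Number of Measurements

**Theorem 8.** Fix $\alpha>0$ and $r>0$. Let $\epsilon\to0$ with $\delta=r\epsilon$ and $\sigma^2=\epsilon^{\alpha+o(1)}$.

(a) The optimal relative error satisfies

$$\frac{\mathrm{Err}(\delta,\sigma^2)}\epsilon\to\max\big\{0,\ 1-r(1-e^{-\alpha/2})\big\}.$$

AMP with the allocation of Proposition 4 attains this limit.

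(b) Let $0<\beta\le\alpha$, and let $r^*=r^*(\alpha,\beta)$ be given by (1). If $r>r^*$, then $\mathrm{Err}/\epsilon\le\epsilon^{\beta-o(1)}$. If $r<r^*$, there is $c>0$ such that $\mathrm{Err}/\epsilon\ge\epsilon^{\beta-c}$ for all small $\epsilon$.

Exponents above $\alpha$ are impossible by (10).

*Proof of (a).* We have $\log(1+\rho)=(\alpha+o(1))L$ and $h\sim\epsilon L$. Theorem 6 gives
$$H\ge\epsilon L\big(1-r(1-e^{-\alpha/2})-o(1)\big).$$
The lower bound follows from (14).

For the upper bound, fix $u_0\in(e^{-\alpha/2},1)$ and $F\in(0,1]$ with $F<r(1-u_0)$. By Lemma 1(iii), the argument $s$ of $\mathrm{mmse}$ in (7) is at least
$$\exp\big\{L(\alpha+2\log u_0+o(1))\big\},$$
which grows as a positive power of $1/\epsilon$. Lemma 1(ii) then gives $\mathrm{mmse}(s)\le(\epsilon+\chi(s))/s=o(\epsilon)$. Hence $\limsup\mathrm{Err}/\epsilon\le1-F$. Let $u_0\downarrow e^{-\alpha/2}$ and $F\uparrow\min\{1,r(1-e^{-\alpha/2})\}$. ∎

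*Proof of (b).* The number $r^*>1$ is the solution of

$$r\big(1-e^{-(\alpha-\beta)/2}\big)+(r-1)\frac\beta2=1,\tag{15}$$

whose left side increases with $r$.

*Lower bound.* Suppose that $r<r^*$. Choose $\beta'\in(0,\beta)$ with $r<r^*(\alpha,\beta')$. Let $T=\sigma^{-2}$, and suppose that, along a sequence $\epsilon\to0$, some matrices have $D(T)\le\epsilon^{1+\beta'}$. By (14), $J(T)\sim\epsilon L$.

Put $t_1=T\epsilon^{\beta'}$. Lemma 5 gives $\nu(t)\le D(T)T/t\le\epsilon t_1/t$ for $t\le T$. Integrating (8) from $t_1$ to $T$ yields

$$J(T)\le J(t_1)+\frac\Delta2\beta'L+\frac\epsilon2.$$

Bound $J(t_1)$ by Theorem 6 and divide by $\epsilon L$. In the limit,
$$1\le r\big(1-e^{-(\alpha-\beta')/2}\big)+(r-1)\frac{\beta'}2,$$
which contradicts the choice of $\beta'$.

*Upper bound.* Suppose that $r>r^*$. Since this inequality is strict, we may reduce $r$ slightly to absorb the extra $\gamma n$ rows in Lemma 3.

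Let $\zeta$ be a random variable on $[\beta/2,\alpha/2]$ with

$$\mathbb P(\zeta>\lambda)=r^*\big(1-e^{\lambda-\alpha/2}\big),\qquad\beta/2\le\lambda\le\alpha/2.$$

By (15), it has an atom of mass $(r^*-1)\beta/2$ at $\beta/2$. Define

$$K(\lambda)=\mathbb E\min\{\zeta,\lambda\}+\mathbb P(\zeta\le\lambda).$$

This non-decreasing function equals $\lambda$ below $\beta/2$ and $r^*\beta/2$ at $\beta/2$. It has derivative $r^*$ on $(\beta/2,\alpha/2)$ and is constant afterwards. Therefore

$$K(\lambda)\le r^*\lambda\qquad\text{for all }\lambda\ge0.\tag{16}$$

Draw the column powers $p_i$ independently from the law of
$$P=\exp\big(-1-\lceil(\alpha-2\zeta)L\rceil\big).$$
Then $P<1$, $P$ takes $O(L)$ values, and $P$ is within a constant factor of $\epsilon^{\alpha-2\zeta}$. Apply Lemma 3 to the i.i.d. signal $v_i=\sqrt{p_i}x_i$.

Since $I(p_1;v_1)\le\epsilon H(P)=O(\epsilon\log L)$, the chain rule and (2) give

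$$I(v_1;v_1+\sqrt\tau Z)=\mathbb E\Big[h-\varphi(P/\tau)+\frac\epsilon2\log(1+P/\tau)\Big]+O(\epsilon\log L).$$

Write $\tau=\epsilon^{\alpha-2\lambda}$. On the interval in Lemma 3, $-o(1)\le\lambda\le\alpha/2+o(1)$, and $\tau=\sigma^2$ corresponds to $\lambda=o(1)$. Uniformly on this interval, and using Lemma 1(ii) for the second estimate,

$$\frac12\log(1+P/\tau)=L(\zeta-\lambda)_++O(1),\qquad\varphi(P/\tau)\le h\,\mathbf 1_{\{\zeta\le\lambda+o(1)\}}+O(\epsilon).$$

Together with $\varphi\ge0$ and (16), these imply

$$\frac{\Phi(\tau)-\Phi(\sigma^2)}{\epsilon L}\ge r\lambda-K(\lambda+o(1))-o(1)\ge(r-r^*)\lambda-o(1).$$

Every minimiser of $\Phi$ therefore has $\lambda=o(1)$. By Lemma 3, $v$ can be estimated with MSE at most $\epsilon^{1+\alpha-o(1)}$. Divide the $i$th estimate by $\sqrt{p_i}$. Since $p_i\ge e^{-2}\epsilon^{\alpha-\beta}$, the MSE for $x$ is at most $\epsilon^{1+\beta-o(1)}$. ∎

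### B. Quadratically Decreasing SNR

**Corollary 9.** Fix $\alpha>0$, and let $\sigma^2=\delta\sigma_0^2$ with $\sigma_0^2=\epsilon^{\alpha-1}$. As $\epsilon\to0$, the least relative error over all sampling rates, matrices and estimators is $\epsilon^{\alpha+o(1)}$. For fixed $r$, the rate $\delta=r\epsilon$ attains this exponent if and only if $r\ge1+2/\alpha$. It allows vanishing relative error if and only if $r\ge1/(1-e^{-\alpha/2})$.

*Proof.* If $\delta\le\epsilon/2$, then (10) gives $\mathrm{Err}\ge\epsilon/2$. Otherwise $\sigma^2\ge\epsilon^\alpha/2$, and (10) gives $\mathrm{Err}\ge\epsilon/(1+2\epsilon^{-\alpha})$.

For fixed $r$ we have $\sigma^2=r\epsilon^\alpha$, so Theorem 8 applies. The function $r^*(\alpha,\beta)$ increases strictly with $\beta$, and $r^*(\alpha,\alpha)=1+2/\alpha$. The claims follow. ∎

## VI. Bounds at Fixed Sparsity

### A. Optimal Matrices

Define the worst-case noise sensitivity of the optimal design by

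$$\xi(\Delta)=\sup_{\sigma>0}\frac{\mathrm{Err}(\epsilon+\Delta,\sigma^2)}{\sigma^2}.$$

It is finite for $\Delta>0$ by [5]. The next theorem bounds its growth. In this section, $c$ and $C$ are positive constants that depend only on $\epsilon$.

**Theorem 10.** Fix $\epsilon\in(0,1)$, and let $\theta$ solve (4).

(a) For all $\Delta\ge0$ and $0<\sigma\le1/2$,
$$\Delta+\mathrm{Err}(\epsilon+\Delta,\sigma^2)\ge\frac{c\,\sigma^{2\theta}}{\log^2(1/\sigma)}.$$

(b) For $0<\Delta\le1$ and all $\sigma>0$, AMP with a power-law allocation gives
$$\mathrm{Err}(\epsilon+\Delta,\sigma^2)\le C\sigma^2\Delta^{-1/\theta}.$$

Consequently, $\Delta^{1-1/\theta+o(1)}\le\xi(\Delta)\le C\Delta^{-1/\theta}$ as $\Delta\downarrow0$.

*Proof.* (a) Put $V=2\varphi-W$. By (3) and (5),

$$sV'=\theta W-\frac\epsilon{1+s}\ge0,\qquad sV'+\theta V=2\theta\varphi-\frac\epsilon{1+s}.$$

For an arbitrary admissible matrix, define
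$$Q(t)=2H(t)-\bar{\mathbb E}V(s_i(t)).$$
By (8), $2tH'\ge-\Delta-\nu$. Since $V'\ge0$ and $ts_i'\le s_i$, (9) gives

$$tQ'+\theta Q\ge-\Delta-\nu+2\theta H-2\theta\,\bar{\mathbb E}\varphi(s_i)+\nu\ge-\Delta.$$

Thus $t^\theta(Q+\Delta/\theta)$ is non-decreasing. By (5), (9) and (10),

$$Q(1)\ge\bar{\mathbb E}W(s_i(1))\ge\frac{\nu(1)}\theta\ge\frac\epsilon{2\theta},\qquad Q\le2H+\bar{\mathbb E}W(s_i)\le CH.$$

It follows that

$$H(t)+\Delta\ge c\,t^{-\theta},\qquad t\ge1.\tag{17}$$

Take $t=\sigma^{-2}$ and put $u=\Delta+D(t)$. We may assume that $u$ is small. Lemma 7 with $\Lambda=2\log(1/u)$ gives $B\le Cu\log(1/u)$, and then $H\le Cu\log^2(1/u)$. By (17),
$$\sigma^{2\theta}\le Cu\log^2(1/u).$$
This implies $u\ge c\sigma^{4\theta}$, so that $\log(1/u)\le C\log(1/\sigma)$. Part (a) follows.

(b) Apply Proposition 4 with $F=1$ and $u_0=\Delta/(2\delta)$. Then $1-\mu=\Delta/(2\epsilon+\Delta)$. Since $\mathrm{mmse}(s)\le1/s$,

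$$\mathrm{Err}\le\frac{\sigma^2}{1-\mu}\mathbb EU^{-1/\theta}\le\frac{C\sigma^2}\Delta u_0^{1-1/\theta}\le C\sigma^2\Delta^{-1/\theta}.$$

For the lower bound on $\xi$, choose $\sigma$ so that the right side of (a) equals $2\Delta$. Then $\mathrm{Err}\ge\Delta$ and $\sigma^2=\Delta^{1/\theta+o(1)}$. ∎

### B. Comparison with I.I.D. Gaussian Matrices

Bounds of the following type are known [7]. We include a proof so that the comparison uses the same error criterion. Let $\mathrm{Err}_G$ be the limit inferior of the expected minimum MSE when $A$ has i.i.d. $\mathcal N(0,1/m)$ entries and $m/n\to\delta>\epsilon$.

**Proposition 11.** In the limit of Theorem 8 with $r>1$,
$$\liminf\frac{\mathrm{Err}_G}\epsilon\ge1-\frac{(r-1)\alpha}2.$$
For fixed $\epsilon\le1/2$ and small $\Delta>0$,
$$\sup_\sigma\frac{\mathrm{Err}_G}{\sigma^2}\ge c\,e^{\epsilon/\Delta}.$$

*Proof.* For $|S|\le m$, the determinant of $A_S^TA_S$ is a product of independent variables $\chi^2_{m-j}/m$, $0\le j<|S|$. Hence
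$$\frac1n\mathbb E\log\det(\mathbf I+tA_S^TA_S)\ge\epsilon\log(t/e)-o(1).$$
Also $I(x;y_t\mid A)\le\frac m2\log(1+t)$. Averaging (11) over $A$ gives

$$H\ge h-\frac\Delta2\log(1+t)-\frac\epsilon2\log(1+1/t)-\frac\epsilon2-o(1).$$

The first claim follows from (14). For the second, take $t=e^{\epsilon/\Delta}$. As $\Delta\to0$, the right side tends to $h-\epsilon$, which is positive for $\epsilon\le1/2$. The inequalities of Lemma 7 remain valid after averaging over $A$, and with a large constant $\Lambda$ they give $D\ge c$. ∎

## VII. Conclusions

For real Bernoulli–Gaussian signals in the sparse limit with polynomial SNR, formula (1) gives the optimal number of non-adaptive measurements over all energy-limited matrices and all estimators. For every target exponent $\beta<\alpha$, it is smaller than the number needed by i.i.d. Gaussian matrices. Columns of very unequal energy attain it, although the signal entries are identically distributed.

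At fixed sparsity, the best noise sensitivity grows polynomially near the noiseless threshold. Its exponent lies between $1/\theta-1$ and $1/\theta$, and the exact value remains open. Complex signals, other amplitude distributions and adaptive measurements are not treated here.

## Appendix: Proof of Lemma 1

Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+s)$. The posterior probability of $b_1=1$ is

$$\pi_s(z)=\Big(1+\frac{1-\epsilon}\epsilon\sqrt{1+s}\;e^{-sz^2/(2(1+s))}\Big)^{-1}.$$

Given $b_1=1$, the posterior mean of $x_1$ is $\sqrt s\,z/(1+s)$ and its variance is $1/(1+s)$. The law of total variance gives

$$\chi(s)=\frac{\epsilon s}{(1+s)^2}\kappa(s),\qquad\kappa(s)=\frac{1-\epsilon}\epsilon\int z^2\,s\pi_s(z)f_0(z)\,dz.\tag{18}$$

Each of $1/s$, $\sqrt{1+s}/s$ and $e^{-sz^2/(2(1+s))}$ is non-increasing in $s$. Hence $s\pi_s(z)$ is increasing, and $\kappa$ increases strictly from $0$ to $\infty$.

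(i) The function $E(u,v)=(u+v)h(u/(u+v))$ is homogeneous of degree one and increasing in both arguments. Since $f_1\ge f_0/\sqrt{1+s}$,

$$\varphi(s)=\int E\big(\epsilon f_1,(1-\epsilon)f_0\big)\,dz\ge\frac h{\sqrt{1+s}}\ge\frac h{1+s}.$$

(ii) The quantity $(1-\epsilon)\pi_sf_0$ lies between $M/2$ and $M$, where $M=\min\{\epsilon f_1,(1-\epsilon)f_0\}$. Put $a=\epsilon/\sqrt{1+s}$ and split the integral in (18) at $z^2=2\log(1/a)$. This gives

$$\chi(s)\le Ca\log^{3/2}(e/a)\tag{19}$$

with an absolute constant $C$. Both claims follow from (19) and $\varphi(s)=\int_s^\infty\chi(u)\,du/(2u)$.

For fixed $\epsilon$ and large $s$, we have $M\ge c_\epsilon s^{-1/2}$ on $z^2\le\log s$. With (19), this shows that

$$\chi(s)\asymp\varphi(s)\asymp s^{-1/2}\log^{3/2}s\qquad(s\to\infty).\tag{20}$$

(iii) By (18),
$$\psi-\epsilon=\frac\epsilon{1+s}\Big(\frac{s\kappa(s)}{1+s}-1\Big).$$
This changes sign once, from negative to positive, at some $s_0$. Therefore $\int_0^\infty(\psi-\epsilon)(s/s_0)^\vartheta\,ds/s$ increases strictly with $\vartheta$. By (20) it is finite on $(0,1/2)$ and tends to $+\infty$ as $\vartheta\uparrow1/2$. Since $\psi(0)=0$, it tends to $-\infty$ as $\vartheta\downarrow0$. So (4) has a unique root. Its asymptotics are proved after (iv).

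(iv) The differential equation follows from the definition of $W$, and $\theta W\le\epsilon$ follows from $\psi\ge0$. Let
$$R(s)=s^\theta\Big(W(s)-\frac\epsilon{\theta(1+s)}\Big).$$
Then $R(0)=0$, and $R(\infty)=0$ by (4). By (18),

$$R'(s)=\frac{\epsilon s^\theta}{(1+s)^2}\Big(\frac1\theta-\kappa(s)\Big).$$

Thus $R$ first increases and then decreases, so $R\ge0$. This is the lower bound on $\theta W$.

By (4), $W(s)\le s^{-\theta}\int_s^\infty\chi(u)u^{\theta-1}du$. Since $\theta<1/2$, (20) gives $W\le C_\epsilon\varphi$ for large $s$. Continuity and positivity of $\varphi$ extend this to all $s$.

It remains to estimate $\theta$. The function $V=2\varphi-W$ satisfies $sV'=\theta W-\epsilon/(1+s)\ge0$ and vanishes at infinity. Hence $V(0)=2h-\epsilon/\theta\le0$, so $1/\theta\ge2h/\epsilon\ge2L$. Conversely, (3), (4) and (19) give

$$\frac\epsilon\theta\le\frac{\epsilon\pi}{\sin\pi\theta}=\int_0^\infty\chi(s)s^{\theta-1}ds\le2hL^{4\theta}+O(\epsilon),$$

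where the integral is split at $s=L^4$. Since $\theta\le1/(2L)$, we have $L^{4\theta}=1+O(\log L/L)$. Therefore $1/\theta\le2L+O(\log L)$. ∎
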